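# The minimax exponent of conditional Kendall's tau regression under polynomial β-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much serial dependence can slow down the estimation of a smooth single-index model, with an intercept, for conditional Kendall's tau. The observations are stationary, with β-mixing coefficients of order $k^{-a}$, $a>1$. The $p$ covariates have a density bounded away from zero on a cube, and the joint law is $s$-Hölder in the covariates, in total variation. We obtain the minimax rate up to a logarithmic factor. When $a\ge2$, its exponent is that of independent data. When $1<a<2$, root-$n$ estimation is possible if $s>3ap/(14a-4)$ and impossible if $s<3ap/(14a-4)$, whereas the threshold is $p/4$ under independence. Two new polynomial regimes appear below this threshold. The lower bound holds for all estimators, so it limits the extension to time series conjectured by Derumigny and Fermanian. The upper bound comes from a trimmed version of their dataset of pairs, with $a$ and $s$ known.

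## 1. Introduction

Kendall's tau measures dependence by comparing two independent copies of a bivariate vector $\mathbf X$. When a covariate $\mathbf Z\in\mathbb R^p$ is observed, both copies can be drawn from the conditional law $P_z$ of $\mathbf X$ given $\mathbf Z=z$. This defines the conditional Kendall's tau
$$
\tau(z):=\iint W(x,x')\,P_z(dx)P_z(dx'),\qquad W(x,x'):=\operatorname{sign}\{(x_1-x_1')(x_2-x_2')\}.
$$
Kernel estimators of this function are studied by Gijbels et al. [2] and by Derumigny and Fermanian [3], and regression models for it in [4].

Derumigny and Fermanian [1] treat $W(\mathbf X_i,\mathbf X_j)$ as the label of the pair $(i,j)$ and train a classifier on the pairs whose covariates are close. For logit and probit classifiers, they state root-$n$ asymptotic normality with independent observations. Their application concerns time series, and they conjecture that the same behavior persists for most kinds of weak dependence, mixing included [1, Remark 6]. As a precaution, they propose to discard the pairs whose dates are too close.

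Several results support this conjecture. Summable β-mixing coefficients are enough to recover the usual $L^2$ rates of density estimation (Viennet [5]). Limit theorems under mixing are available for U-statistics with a fixed kernel [6, 7, 8] and with a shrinking bandwidth (Fan and Li [9]). For independent data, the best rate for a quadratic functional of an $s$-smooth function is $n^{-\min\{1/2,\,4s/(4s+p)\}}$ (Bickel and Ritov [10], Laurent [11]). Related regression functionals are treated in [12, 13], and rough designs in [14]. We are not aware of a minimax lower bound showing that summable β-mixing can change this exponent.

We show that it does. Suppose that $\beta(k)=O(k^{-a})$ with $1<a<2$, and set $d:=p/s$. Under the assumptions of Section 2, the minimax rate for the regression coefficient is $n^{-\rho}$, up to a logarithmic factor, where
$$
\rho=\begin{cases}
\dfrac12 & \text{if } d\le \dfrac{14a-4}{3a},\\[2mm]
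\dfrac{10}{6+4/a+3d} & \text{if } \dfrac{14a-4}{3a}\le d\le 3+\dfrac2a,\\[2mm]
\dfrac{4}{3+2/a+d} & \text{if } d\ge 3+\dfrac2a .
\end{cases}\tag{1}
$$
No choice of classifier, bandwidth or discarded pairs can avoid this loss.

Our least favorable sequences occasionally freeze and repeat one observation. Such holding times are a classical source of counterexamples (Doukhan et al. [15]). Their effect on close pairs is also known for dynamical systems (Theiler [16], Baker and Todd [17]). The obstruction here comes from coincidences between *distinct* frozen periods, which may be far apart in time. We combine it with the random-sign perturbations of [10, 12]. For the upper bound, we add two trimming rules to a projection estimator of the type used in [11].

Section 2 gives the model and the results. Section 3 explains the obstruction and defines the estimator. The proofs are in the appendices.

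## 2. Regression-type model with dependent observations

Let $O_i=(\mathbf X_i,\mathbf Z_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^2\times[0,1]^p$ with marginal law $P$. We observe $O_1,\dots,O_n$. As in [1], the model is
$$
\tau(z)=g\big(\boldsymbol\psi(z)^T\theta^*\big),\qquad z\in[0,1]^p,\quad\theta^*\in\Theta, \tag{2}
$$
with $g$ and $\boldsymbol\psi$ known. The set $\Theta\subset\mathbb R^{p'}$ is a nondegenerate compact cube centered at zero. The link $g:\mathbb R\to(-1,1)$ is $C^\infty$, with $g'>0$ and $g(0)=0$. The components of $\boldsymbol\psi$ are $C^\infty$ and linearly independent, and $\psi_1\equiv1$.

**Example 1 (Logit and probit).** The two links of [1], $g(t)=\tanh(t/2)$ and $g(t)=2\Phi(t)-1$, satisfy these conditions.

For $s>0$, let $\|\cdot\|_s$ be the usual Hölder norm on $[0,1]^p$, with Lipschitz derivatives of order $s-1$ when $s$ is an integer. The mixing coefficients $\beta(k)$ are defined in Appendix A. Fix $a>1$, $A>0$ and $B\ge2$.

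*Assumption A1:* $\beta(k)\le Ak^{-a}$ for every $k\ge1$.

*Assumption A2:* $\mathbf Z$ has a density $f\ge1/B$, and every $P_z$ is absolutely continuous. For every Borel function $v$ with $|v|\le1$,
$$
\Big\|z\mapsto f(z)\int v\,dP_z\Big\|_s\le B .
$$

Let $\mathcal P(a,s)$ be the set of laws of sequences satisfying (2), A1 and A2. The density $f$ is unknown. Set
$$
d:=\frac ps,\qquad u:=3+\frac{2}{\min(a,2)},\qquad \rho_0:=\max\Big\{\frac4{u+d},\frac{10}{2u+3d}\Big\},\qquad \rho:=\min\Big\{\frac12,\rho_0\Big\}.
$$
This agrees with (1) when $a<2$, and gives $\rho=\min\{1/2,4/(4+d)\}$ when $a\ge2$. The first term attains the maximum exactly when $d\ge u$. Moreover, $\rho_0>1/2$ exactly when $d<d_*:=(20-2u)/3$, and $10/3<d_*\le4$.

**Theorem 2.** *Let $a>1$ and $s>0$.*

*(i) There exists $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{\mathbb P\in\mathcal P(a,s)}\mathbb P\big(|\hat\theta_n-\theta^*|\ge cn^{-\rho}\big)\ge\frac14 ,
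$$
*where the infimum is over all estimators.*

*(ii) For every sequence of estimators $(\hat\theta_n)$ and every positive sequence $\xi_n\to0$, there exists a single law $\mathbb P\in\mathcal P(a,s)$ such that*
$$
\limsup_{n\to\infty}\mathbb P\big(|\hat\theta_n-\theta^*|\ge\xi_nn^{-\rho}\big)\ge\frac12 .
$$

*Both statements remain true if $\mathbf Z$ is known to be uniform and $\tau(\cdot)$ is known to be constant.*

**Theorem 3.** *Let $a>1$ and $s>0$. There exists $C>0$ such that the estimator of Section 3.2, which uses $a$ and $s$, satisfies*
$$
|\hat\theta_n-\theta^*|=\begin{cases}O_{\mathbb P}(n^{-1/2})&\text{if } d<d_*,\\ O_{\mathbb P}\big((\log n)^Cn^{-\rho}\big)&\text{if } d\ge d_*,\end{cases}
$$
*uniformly over $\mathcal P(a,s)$.*

**Corollary 4.** *Let $1<a<2$ and $p/4<s<3ap/(14a-4)$. Under (2) and A2, root-$n$ estimation of $\theta^*$ is possible from independent observations. However, every estimator fails to be root-$n$ consistent under some fixed law in $\mathcal P(a,s)$.*

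Indeed, the first claim follows from Theorem 3 with $a=2$. The second follows from Theorem 2(ii) with $\xi_n=1/\log n$.

**Example 5.** With four covariates and $s=1$, the exponent is $5a/(9a+2)<1/2$ for every $a\in(1,2)$. With seven covariates and $s=2$, root-$n$ estimation is possible when $a>8/7$ and impossible when $1<a<8/7$.

**Remark 6.** We do not assume that $(\mathbf Z_0,\mathbf Z_k)$ has a bounded density. Our least favorable sequences contain repeated observations, as do series with stale quotes. Theorem 2 therefore makes no claim about the smaller class with bounded joint densities.

## 3. Repeated observations and the dataset of pairs

Both bounds use a number of cells $N$ and a tolerance $w$ of the orders
$$
N\asymp n^{\rho_0d/2},\qquad w\asymp\min\{1,\sqrt{N/n}\}.\tag{3}
$$
Note that $\rho_0d/2\ge1$ if and only if $d\ge u$. Checking the two cases separately gives
$$
n^2N^{-u/d}\asymp wN. \tag{4}
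$$

### 3.1. Influence of the frozen periods

The following informal computation explains (4) when $a<2$. The proof is in Appendix B.

Perturb $P_z$ by $\pm\varepsilon$ on $N$ cells, with $\varepsilon\asymp N^{-1/d}$. This moves $\tau$ by about $\varepsilon^2$. Let the whole perturbation be carried by frozen periods that occupy a fraction $\varepsilon$ of the time. Assumption A1 allows these periods to have length $t\asymp\varepsilon^{-1/a}$. The perturbation can be detected only when two periods fall in the same cell, which happens about $S:=(n\varepsilon/t)^2/N$ times.

Now choose a fraction $\varepsilon/w$ of the cells as *decoys*, and freeze a share $w$ of their mass without changing the marginal law. This has the same cost in A1, and it creates about $Sw/\varepsilon$ uninformative coincidences. Their fluctuations hide the signal as long as $S$ is at most of order $w/\varepsilon$. Equality of these orders is (4).

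The decoys must themselves stay hidden. Each lacks a share $w$ of its $n/N$ ordinary observations, and this deficit becomes visible when $w$ exceeds $\sqrt{N/n}$. This is why (1) has two slow regimes.

### 3.2. A trimmed estimator

The computation above suggests two rules. We remove strongly recurrent observations from *one side* of each pair, and we remove the cells that lack ordinary observations.

We may assume $a\le2$ and $d\ge3$. Otherwise, replace $a$ by $2$ or $s$ by $p/3$. Up to the value of $B$, this enlarges the class, and it does not change the rate in Theorem 3.

For $\kappa\in\{W,1\}$ and a smooth function $\varphi$, we first estimate
$$
\Psi(\kappa,\varphi):=\int\varphi(z)\Big\{\iint\kappa\,dP_z\,dP_z\Big\}f(z)^2\,dz .
$$
The $N_j:=2^{jp}$ dyadic cubes of side $2^{-j}$ form generation $j$. Let $\Pi_j$ be the orthogonal projection in $L^2([0,1]^p)$ onto the functions that are polynomials of degree at most $\lceil s\rceil$ on each of these cubes. Its kernel is denoted by $\Pi_j(z,z')$.

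Let $j_0$ and $J$ be the smallest integers such that $N_{j_0}\ge\sqrt n$ and $N_J\ge n^{\rho_0d/2}$. Set $\Delta_{j_0}:=\Pi_{j_0}$ and $\Delta_j:=\Pi_j-\Pi_{j-1}$ for $j>j_0$. For $o=(x,z)$ and $o'=(x',z')$, define
$$
H_j(o,o'):=\kappa(x,x')\,\varphi(z')\,\Delta_j(z,z').
$$
The tuning parameters are
$$
L:=\log n,\quad q:=\lfloor\sqrt n\rfloor,\quad e_j:=2^{-js},\quad r:=e_J^2\asymp n^{-\rho_0},\quad w:=\min\{1,\sqrt{N_J/n}\}.
$$
For $j_0<j\le J$, we also use the thresholds
$$
m_j:=L^3\max\{1,wn/N_{j-1}\},\qquad t_j:=\min\{2^km_j:\ k=0,1,\dots,\ \ 2^km_j\ge(e_j/r)^{1/a}\}.
$$

Consider a block of $q$ consecutive observations and a generation of cubes. Let $M_i(k)$ be the number of indices $i'$ in the block such that $|i'-i|\le2^k$ and $\mathbf Z_{i'}$ lies in the cube of $\mathbf Z_i$. The *recurrence score* of observation $i$ is
$$
R_i:=\max_{0\le k\le\lceil\log_2q\rceil}\frac{M_i(k)}{k+1}.
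$$

**Algorithm 1: Estimation of $\Psi(\kappa,\varphi)$ from a trimmed dataset of pairs.**

1. Cut the sample into blocks of length $q$ and discard every second block. From the others, form four parts $\mathcal D_1,\dots,\mathcal D_4$ of whole blocks, each with $n_0\asymp n$ observations. From $\mathcal D_2$, form $\lceil L^2\rceil$ groups of whole blocks, each with $n_1\asymp n/L^2$ observations.
2. Compute $\hat f:=n_0^{-1}\sum_{i\in\mathcal D_1}\Pi_{j_*}(\cdot,\mathbf Z_i)$, where $N_{j_*}\asymp n^{d/(2d+2)}$.
3. Compute $U_{j_0}:=n_0^{-2}\sum_{i\in\mathcal D_3,\,i'\in\mathcal D_4}H_{j_0}(O_i,O_{i'})$.
4. For $j=j_0+1,\dots,J$, using the cubes of generation $j-1$:
   - Compute the scores $R_i$.
   - If $d\ge u$, keep all cubes. If $d<u$, keep a cube $c$ when every group of $\mathcal D_2$ contains at least $n_1\int_c\hat f-2m_j$ observations with $\mathbf Z_i\in c$ and $R_i\le m_j$.
   - Compute $U_j:=n_0^{-2}\sum_{i\in\mathcal D_3,\,i'\in\mathcal D_4}\mathbb 1\{\mathbf Z_i\text{ is in a kept cube},\ R_i\le t_j\}\,H_j(O_i,O_{i'})$.

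*Output:* $\hat\Psi(\kappa,\varphi):=\sum_{j=j_0}^JU_j$.

Finally, $\hat\theta_n$ is a measurable minimizer over $\Theta$ of $|\hat\Gamma(\theta)|$, where, componentwise,
$$
\hat\Gamma(\theta):=\hat\Psi(W,\boldsymbol\psi)-\hat\Psi\big(1,\boldsymbol\psi\,g(\boldsymbol\psi^T\theta)\big).
$$
For the logit link, $\hat\Gamma$ estimates twice the gradient of the limiting criterion $L_\infty$ of [1].

## 4. Conclusion

Under (2) and A2, polynomial β-mixing of order $a>1$ preserves the independent-data exponent at all smoothness levels if and only if $a\ge2$. Table 1 summarizes the comparison.

| Mixing order | Root-$n$ threshold for $s$ | Exponent $\rho$ when $d\ge u$ |
|---|---|---|
| $a\ge2$ | $p/4$ | $4s/(4s+p)$ |
| $1<a<2$ | $3ap/(14a-4)$ | $4s/\{(3+2/a)s+p\}$ |

*Table 1: Effect of serial dependence on the estimation of $\theta^*$.*

We have not determined the logarithmic factor when $d\ge d_*$. In particular, exact root-$n$ estimation at $d=d_*$ is not settled here. Adaptation to $(a,s)$ and the case $a\le1$ are also left open.

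## Appendix A. Some basic facts about β-mixing

The coefficient $\beta(k)$ is the total variation distance between the joint law of $\big((O_i)_{i\le0},(O_i)_{i\ge k}\big)$ and the product of its two marginals. It does not increase when one measurable function is applied to every term. For countably many independent sequences, the coefficient of the joint sequence is at most the sum of their coefficients [19].

For variables in a separable Hilbert space, write $\operatorname{Cov}(U,V):=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$ and $\operatorname{Var}U:=\operatorname{Cov}(U,U)$. If $U$ depends on the dates up to $i$ and $V$ on the dates from $i+k$ on, the definition gives
$$
|\operatorname{Cov}(U,V)|\le2\beta(k)\|U\|_\infty\|V\|_\infty. \tag{5}
$$
Since $a>1$, every bounded Hilbert-valued function $F$ therefore satisfies
$$
\operatorname{Var}\sum_{i=1}^qF(O_i)\le Cq\sup_o\|F(o)\|^2. \tag{6}
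$$

We also use Berbee's coupling [20, 5]. Let $V_1,V_2,\dots$ be successive blocks of observations separated by lags of at least $k$. On an enlarged probability space, there exist independent blocks $V_1^*,V_2^*,\dots$ such that $V_l^*$ has the law of $V_l$ and $\mathbb P(V_l^*\ne V_l)\le\beta(k)$.

## Appendix B. Proof of Theorem 2

Place $2^{p+1}$ disjoint equal squares $S_{\alpha,y}$, with $\alpha\in\{0,1\}^p$ and $y=\pm1$, along the diagonal of $[0,1]^2$. Let $P^\circ$ be the uniform law on their union, and let $\tau^\circ$ be its Kendall's tau.

**Lemma 7.** *For every $\eta\in(0,1)$, there exist $\delta>0$ and a sequence $\zeta_n\to0$ such that the following holds for large $n$. We have $\zeta_n\ge\delta n^{-\rho}$, and there are two finitely supported priors $\mathcal Q_0,\mathcal Q_1$ on laws of stationary sequences with these properties.*

*(a) For every law in their supports, $\mathbf Z$ is uniform, $P_z$ has a density on $[0,1]^2$, $\beta(k)\le\eta k^{-a}$, and $\|z\mapsto\int v\,d(P_z-P^\circ)\|_s\le\eta$ whenever $|v|\le1$.*

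*(b) Under $\mathcal Q_\omega$, $\omega\in\{0,1\}$, we have $\tau(z)=\tau^\circ-\omega\zeta_n$ for every $z$.*

*(c) The two mixture laws of $(O_1,\dots,O_n)$ are within $\eta$ in total variation.*

*Proof.* Below, $\delta_0>0$ is a small constant depending on $\eta$.

If $\rho=1/2$, take independent observations, with $\mathbf X$ independent of $\mathbf Z$ and distributed as $(1+\omega\delta_0n^{-1/2}v_0)P^\circ$. Here $v_0(x):=\tau^\circ-\int W(x,x')P^\circ(dx')$ is bounded, centered and nonzero. The gap in $\tau$ is $2\delta_0n^{-1/2}\int v_0^2\,dP^\circ+O(1/n)$. The $\chi^2$ divergence between the two samples is $O(\delta_0^2)$. This settles that case, and we now assume $\rho=\rho_0<1/2$. In particular, $d>10/3$.

**Step 1: the marginal laws.** Choose a smooth $1$-periodic function $b:\mathbb R\to[0,1]$ that vanishes near the integers and satisfies $b(x)^2+b(x-1/2)^2=1$. For $1/h$ an integer, set
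$$
b_\alpha(z):=\prod_{l=1}^pb(z_l/h-\alpha_l/2),\qquad\text{so that}\qquad\sum_\alpha b_\alpha^2=1 .
$$
The cells of color $\alpha$ are those of the grid of mesh $h$ shifted by $h\alpha/2$, taken modulo $1$. Altogether there are $N=2^ph^{-p}$ cells. Choose $N$ as in (3), and put $\varepsilon:=\delta_0N^{-1/d}$.

A *label* $(c,y)$ consists of a cell $c$, say of color $\alpha$, and a sign $y$. It generates an observation as follows. Draw $\mathbf Z$ uniformly in $c$, then a sign $y'$ with mean $y\,b_\alpha(\mathbf Z)$, then $\mathbf X$ uniformly in $S_{\alpha,y'}$. Given signs $(\sigma_c)$, let the labels have the law
$$
\Lambda(c,y):=\frac{1+\omega\varepsilon\sigma_cy}{2N}.
$$
Then $\mathbf Z$ is uniform. If $c$ is the cell of color $\alpha$ containing $z$, then
$$
P_z(S_{\alpha,y'})=2^{-p-1}\{1+y'\omega\varepsilon\sigma_cb_\alpha(z)\}.
$$
The function $b_\alpha$ vanishes near the boundaries of the cells of its color. Hence the Hölder norm in (a) is $O(\varepsilon h^{-s})=O(\delta_0)$.

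Points in different squares are concordant, and $W$ has mean zero within a square. Therefore
$$
\tau(z)=1-\sum_{\alpha,y'}P_z(S_{\alpha,y'})^2=\tau^\circ-\omega\,2^{-2p-1}\varepsilon^2 .
$$
This is (b), since $\varepsilon^2\asymp\delta_0^2n^{-\rho}$. Under both priors, the $\sigma_c$ are independent fair signs.

If $a\ge2$, take independent observations. With $(\sigma'_c)$ an independent copy of $(\sigma_c)$, the classical computation gives
$$
1+\chi^2\le\mathbb E\Big(1+\frac{\varepsilon^2}N\sum_c\sigma_c\sigma'_c\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}{2N}\Big)=\exp\{O(\delta_0^4)\}.
$$
This proves the lemma in that case. From now on, $a<2$.

**Step 2: the dynamics.** Put
$$
w:=\tfrac12\min\{1,\sqrt{N/n}\},\qquad \pi:=\varepsilon/w,\qquad t:=a^{-1}\{\eta/(6\varepsilon)\}^{1/a}.
$$
We have $t\to\infty$, $n/t\to\infty$ and $N\pi\ge N\varepsilon\to\infty$. Moreover,
$$
\pi\to0\qquad\text{and}\qquad\frac{nw}{tN}\to0. \tag{7}
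$$
This is clear if $d\ge u$. If $d<u$, then $1/w$ and $nw/N$ are both of order $N^{(u-d)/(5d)}$, while $t\asymp N^{1/(ad)}$. So (7) follows from $(u-d)/5<1/3<1/a$.

Under both priors, draw independent Bernoulli$(\pi)$ variables $D_c$, which mark the decoys. Define the measure
$$
\nu(c,y):=\frac{\varepsilon(1+\omega\sigma_cy)+wD_c}{2N},\qquad\text{so that}\qquad(\Lambda-\nu)(c,y)=\frac{1-\varepsilon-wD_c}{2N}\ge0 .
$$
Its total mass $|\nu|$ is at most $3\varepsilon$ with prior probability tending to one. We condition the priors on this event.

Consider a stationary hidden chain whose state is redrawn, at each date, with probability $1/t$. A new state is "free" with probability $1-|\nu|$. Otherwise, it is an observation generated from a label of law $\nu/|\nu|$. When the state is free, $O_i$ is generated afresh from a label of law $(\Lambda-\nu)/(1-|\nu|)$. When it is not, $O_i$ equals the state.

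The marginal law of this sequence is that of Step 1. The chain forgets its state at the first redrawing, and its stationary law has an atom of mass $1-|\nu|$. Hence
$$
\beta(k)\le2|\nu|(1-1/t)^k\le6\varepsilon(at/k)^a=\eta k^{-a}.
$$
Thus (a) holds.

**Step 3: reduction to Poisson samples.** The law of the redrawing dates does not depend on $(\omega,\sigma,D)$. These dates cut $\{1,\dots,n\}$ into $K$ periods, and $K\le K_0:=2n/t$ with probability tending to one. Given the dates, the number of frozen periods is Binomial$(K,|\nu|)$. This law is within $|\nu|$ of Poisson$(K|\nu|)$ in total variation [21].

Take two independent Poisson samples of labels, with intensities $K_0\nu$ and $2n(\Lambda-\nu)$. Thin the first with retention probability $K/K_0$, and assign its labels to distinct periods chosen at random. Use the labels of the second, in random order, at the remaining dates. This procedure does not depend on $(\omega,\sigma,D)$, and it reproduces the law of $(O_1,\dots,O_n)$ up to $o(1)$ in total variation.

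It is therefore enough to compare the mixture laws of the Poisson samples. We may also remove the conditioning of the priors, at a further cost of $o(1)$. The cells are then independent.

**Step 4: one cell.** Put $\lambda_0:=K_0\varepsilon/N$ and $\lambda_1:=K_0w/N$. Then $\lambda_0=\pi\lambda_1$, and $\lambda_1\to0$ by (7). The signs in the second sample are fair and can be ignored. Given $D_c=D$ and $\sigma_c=\sigma$, a cell provides three independent Poisson counts $F,M_+,M_-$, with means
$$
\frac{2n}N(1-\varepsilon-wD)\qquad\text{and}\qquad\frac{\lambda_0(1\pm\omega\sigma)+\lambda_1D}2 .
$$
Let $p_{\omega,D}$ be their joint mass function, averaged over $\sigma$. Set $p_\omega:=(1-\pi)p_{\omega,0}+\pi p_{\omega,1}$. Since $p_0\ge\pi p_{0,1}$,
$$
\chi^2(p_1,p_0)\le\frac2\pi\sum\frac{(p_{1,0}-p_{0,0})^2}{p_{0,1}}+2\pi\,\chi^2(p_{1,1},p_{0,1}). \tag{8}
$$
The last divergence equals $\cosh\{\lambda_0^2/(\lambda_0+\lambda_1)\}-1=O(\lambda_0^4/\lambda_1^2)$.

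The first sum factorizes. The count $F$ contributes
$$
\exp\Big\{\frac{2nw^2}{N(1-\varepsilon-w)}\Big\}=O(1),
$$
because $w^2\le N/(4n)$. Given $M_++M_-=m\ge1$, the $m$ signs are independent and fair under $p_{0,0}$ and $p_{0,1}$. Under $p_{1,0}$, they all equal one fair sign. The $\chi^2$ divergence between these two sign laws is $2^{m-1}-1$. The case $m=0$ contributes nothing. Hence $(M_+,M_-)$ contributes
$$
\exp(\lambda_1-\lambda_0)\sum_{m\ge2}\frac{2^{m-1}-1}{m!}\Big(\frac{\lambda_0^2}{\lambda_0+\lambda_1}\Big)^m=O(\lambda_0^4/\lambda_1^2).
$$
Thus (8) is $O\{\lambda_0^4/(\pi\lambda_1^2)\}=O(\pi\lambda_0^2)$. By (4),
$$
N\pi\lambda_0^2=\frac{4n^2\varepsilon^3}{t^2wN}\le C_\eta\frac{n^2\varepsilon^u}{wN}\le C'_\eta\,\delta_0^u .
$$
The $\chi^2$ divergence over all the cells is therefore at most $\exp(C''_\eta\delta_0^u)-1$. A small $\delta_0$ gives (c). $\Box$

We now superpose such sequences, in the spirit of Ritov and Bickel [18]. Let $(O_i^{(l)})_i$, $l\ge0$, be independent sequences. Sequence $0$ is i.i.d., with $\mathbf Z$ uniform and independent of $\mathbf X$. Its vector $\mathbf X$ follows a Gaussian copula whose Kendall's tau is $\tau_0$. For $l\ge1$, sequence $l$ satisfies (a) with $\eta_l:=2^{-l}\min(A,1)$ and has a constant conditional Kendall's tau $\tau_l$.

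At each date, independently, select the index $l$ with probability $\gamma_l$, where $\gamma_0:=3/4$ and $\gamma_l:=2^{-l-2}$ for $l\ge1$. Then set
$$
O_i:=\big(\mathbf X_i^{(l)}+(l,l),\ \mathbf Z_i^{(l)}\big).
$$
This sequence satisfies A1 by Appendix A, and it satisfies A2 with $f=1$. Its conditional Kendall's tau is the constant $1-\sum_{l\ge0}\gamma_l^2(1-\tau_l)$. We can choose $\tau_0\in(-1,1)$ so that this constant equals
$$
\sum_{l\ge1}\gamma_l^2(\tau_l-\tau^\circ).
$$
When it is small enough, (2) holds with $\theta^*=(g^{-1}(\tau),0,\dots,0)$. Since $g$ is locally Lipschitz, a gap in $\tau$ gives at least a proportional gap in $\theta^*$.

For (i), draw the law of sequence $1$ from $\mathcal Q_0$ or $\mathcal Q_1$. Let the sequences $l\ge2$ be i.i.d. with $P_z=P^\circ$. By (c), the average error probability of any test of $\omega$ is at least $(1-\eta_1)/2\ge1/4$. This proves (i).

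For (ii), let $\delta_l$ be the constant of Lemma 7 for $\eta_l$. Choose sample sizes $n(l)\to\infty$ so large that $\xi_{n(l)}/(\gamma_l^2\delta_l)\to0$, and that the sum of all the gaps keeps $\theta^*$ in $\Theta$. Independently for each $l\ge1$, draw a fair bit $\omega_l$. Then draw the law of sequence $l$ from the prior $\mathcal Q_{\omega_l}$ associated with $\eta_l$ and $n(l)$.

Condition on the laws of the other sequences and test $\omega_l$. For large $l$, this shows that the prior mean of
$$
\mathbb P\big(|\hat\theta_{n(l)}-\theta^*|\ge\xi_{n(l)}\,n(l)^{-\rho}\big)
$$
is at least $(1-\eta_l)/2$. By the reverse Fatou lemma, the upper limit of these probabilities has prior mean at least $1/2$. It is therefore at least $1/2$ for some law. $\Box$

## Appendix C. Proof of Theorem 3

Recall that $a\le2$ and $d\ge3$. In this appendix, $x\lesssim y$ means $x\le CL^Cy$, and all constants are uniform over $\mathcal P(a,s)$. Assumption A2 implies $f\le B$. For large $n$, the definition of the score gives
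$$
R_i\le m\quad\Longrightarrow\quad\text{the block of } i\text{ visits the cube of }\mathbf Z_i\text{ at most }Lm\text{ times}. \tag{9}
$$

**Lemma 8.** *Compute the scores in one block, for a generation of $N'$ cubes with $\sqrt n\le N'\le Cn^2$. Let $m\ge\max\{L^3,\sqrt{n/N'}\}$. For every Hilbert-valued function $F$ with $\|F\|\le1$,*
$$
\max_i\mathbb P(R_i>m)\lesssim m^{-a},\qquad \operatorname{Var}\sum_{i=1}^qF(O_i)\mathbb 1\{R_i>m\}\lesssim q\,m^{1-a}.
$$

*Proof.* Since $R_i\le q$, we may assume $m\le q$. Let $V$ be the number of cubes that the block visits more than $m/2$ times. Cut the block into pieces of length $\ell:=\lfloor m/L^2\rfloor$. Apply Berbee's coupling to the odd pieces and to the even pieces.

In the coupled pieces of one parity, the number of visits to a given cube is a sum of independent variables in $[0,\ell]$. Its mean is at most $Bq/N'\le B$. By Chernoff's bound, it exceeds $m/8$ with probability at most $C\exp(-L^2/8)$. If this happens for neither parity, the cube can be counted in $V$ only if it receives more than $m/4$ visits from pieces where the coupling fails. The expected total number of such visits is at most $q\beta(\ell)$. Hence
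$$
\mathbb EV\le4q\beta(\ell)/m+CN'\exp(-L^2/8)\lesssim q\,m^{-1-a}.
$$

Let $E_{ik}$ be the event that $k$ is the first index with $M_i(k)>(k+1)m$. These events partition $\{R_i>m\}$, and $E_{ik}$ is empty unless $2^k\ge m/3$. On $E_{ik}$, we have $M_i(k)-M_i(k-1)>m$. So the cube of $\mathbf Z_i$ receives more than $m/2$ visits either before date $i-2^{k-1}$ or after date $i+2^{k-1}$. If $O_i$ were independent of the observations concerned, each of these two events would have probability at most $(B/N')\,\mathbb EV$. By the definition of $\beta$,
$$
\mathbb P(E_{ik})\le2\beta(2^{k-1})+2(B/N')\,\mathbb EV\lesssim2^{-ka}+\frac q{N'}\,m^{-1-a}.
$$
Summing over $k$ proves the first bound.

The variable $F(O_i)\mathbb 1_{E_{ik}}$ depends only on dates within $2^k$ of $i$. Bound the covariances at lags up to $2^{k+2}$ by $\max_i\mathbb P(E_{ik})$, and the others by (5). This gives
$$
\operatorname{Var}\sum_iF(O_i)\mathbb 1_{E_{ik}}\lesssim q\Big\{2^{k(1-a)}+\frac{2^kq}{N'}\,m^{-1-a}\Big\}\lesssim q\,m^{1-a},
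$$
because $2^k\ge m/3$ and $2^kq/N'\le2n/N'\le2m^2$. Minkowski's inequality over the $O(L)$ values of $k$ finishes the proof. $\Box$

At level $j$, the lemma applies with $N'=N_{j-1}$ and any $m\ge m_j$. Indeed, either $w=1$ or $w\ge\sqrt{N_{j-1}/n}$.

By Berbee's coupling, the retained blocks coincide with independent blocks, except on an event of probability $O(nq^{-1-a})=o(1)$. We work with these independent blocks from now on.

**Step 1: the kept cubes.** For $j_0<j\le J$ and a cube $c$ of generation $j-1$, define its recurrent mass
$$
h_{j,c}:=\frac1q\sum_{i=1}^q\mathbb P(\mathbf Z_i\in c,\ R_i>m_j).
$$
We claim that, with probability tending to one and simultaneously for all $j$,
$$
h_{j,c}\lesssim\frac w{N_j}\ \text{ for every kept cube},\qquad\#\{\text{rejected cubes}\}\lesssim\frac{N_j^2}{N_J}. \tag{10}
$$
If $d\ge u$, then $w=1$ and no cube is rejected, so (10) is immediate.

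Let $d<u$. Then $w\asymp n^{-(u-d)/(2u+3d)}$ and $m_j=L^3wn/N_{j-1}$. By (6), $\mathbb E\|\hat f-\Pi_{j_*}f\|_2^2\le CN_{j_*}/n$. On the range of $\Pi_{j_*}$, we have $\|\cdot\|_\infty\le CN_{j_*}^{1/2}\|\cdot\|_2$. Hence
$$
\|\hat f-f\|_\infty=O_{\mathbb P}\big(N_{j_*}^{-1/d}+N_{j_*}n^{-1/2}\big)=O_{\mathbb P}\big(n^{-1/(2d+2)}\big)=o_{\mathbb P}(w).
$$
The last step uses $(u-d)(2d+2)-(2u+3d)=d(2u-2d-5)<0$. We may thus assume that $n_1|\int_c(\hat f-f)|\le m_j$ for all $j$ and $c$.

In one group, let $Y_c$ count the observations in $c$ whose score is at most $m_j$. Its mean is $n_1(\int_cf-h_{j,c})$. By (9), it is a sum of independent variables in $[0,Lm_j]$. Consequently,
$$
\mathbb P(Y_c\le\mathbb EY_c+8Lm_j)\ge1/4 .
$$
This follows from the Berry–Esseen inequality when the standard deviation is at least $4Lm_j$, and from Chebyshev's inequality otherwise.

A kept cube has $Y_c\ge n_1\int_cf-3m_j$ in every group. If $n_1h_{j,c}>(8L+3)m_j$, this has probability at most $(3/4)^{L^2}$. A union bound over the $O(n^2)$ cubes proves the first part of (10).

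A rejected cube has $Y_c<n_1\int_cf-m_j$ in some group. In that group, either its total count deviates from its mean by more than $m_j/2$, or it contains more than $m_j/2$ observations with score above $m_j$. Applying (6) to the vector of indicators of the cubes shows that the variances of the total counts sum to $O(n)$. Together with Lemma 8, this gives
$$
\mathbb E\,\#\Big\{c:\ Y_c<n_1\int_cf-m_j\text{ in some group}\Big\}\lesssim\frac n{m_j^2}+\frac n{m_j^{1+a}}\lesssim\frac{N_j^2}{nw^2}=\frac{N_j^2}{N_J}.
$$
Markov's inequality, with an extra factor $L^2$, and a union bound over $j$ complete the proof of (10).

We now condition on $\mathcal D_1$ and $\mathcal D_2$ and assume (10). This event does not depend on $(\kappa,\varphi)$. By linearity, we take $\|\varphi\|_s\le1$.

**Step 2: the bias.** Put $\mu_z:=f(z)P_z$ and $Q(\mu,\mu'):=\iint\kappa\,d\mu\,d\mu'$. The projections act on measure-valued functions through their kernels. By A2 and piecewise polynomial approximation, $\mu-\Pi_j\mu$ and $\varphi\mu-\Pi_j(\varphi\mu)$ are $O(e_j)$ in total variation, uniformly in $z$. Orthogonality yields
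$$
\Psi(\kappa,\varphi)-\sum_{j=j_0}^JP^{\otimes2}H_j=\int Q\big(\mu-\Pi_J\mu,\ \varphi\mu-\Pi_J(\varphi\mu)\big)\,dz=O(r).
$$

Let $j>j_0$. Then $|H_j|\le CN_j$, and $H_j(o,o')$ vanishes unless $z$ and $z'$ lie in the same cube of generation $j-1$. Integrating $H_j$ against $P$ in either argument gives a function bounded by $Ce_j$. The contribution of a cube $c$ to $P^{\otimes2}H_j$ is
$$
\int_cQ\big(\Delta_j\mu,\Delta_j(\varphi\mu)\big)\,dz=O(e_j^2/N_j).
$$
By (10), rejecting cubes therefore changes the mean of $U_j$ by
$$
\lesssim e_j^2\,N_j/N_J=r\,(e_j/e_J)^{2-d}\le r .
$$
By Lemma 8, removing the scores above $t_j$ from $\mathcal D_3$ changes it by $\lesssim e_jt_j^{-a}\le r$. The factor $e_j$ is available because $\mathcal D_4$ is not trimmed. The total bias is thus $\lesssim r$.

**Step 3: the linear terms.** For $j>j_0$, let $H_j^*$ be $H_j$ restricted to the kept cubes. Write $U_j=(S\otimes T)H_j^*$, where
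$$
S:=\frac1{n_0}\sum_{i\in\mathcal D_3}\mathbb 1\{R_i\le t_j\}\,\delta_{O_i},\qquad T:=\frac1{n_0}\sum_{i\in\mathcal D_4}\delta_{O_i}.
$$
These two random measures are independent. With bars denoting centering,
$$
U_j-\mathbb EU_j=(\bar S\otimes P)H_j^*+(\mathbb ES\otimes\bar T)H_j^*+(\bar S\otimes\bar T)H_j^* .
$$
By (6) and Lemma 8, the first term has variance $\lesssim e_j^2/n$.

The second term is a centered empirical mean of a bounded function. The $L^1(P)$ norm of this function is $\lesssim e_j+t_j^{-a}\lesssim e_j$. By (5), its variance is
$$
\lesssim\frac1n\sum_{k\ge1}\min\{e_j,k^{-a}\}\lesssim\frac{e_j^{1-1/a}}n .
$$
Since $e_j\le n^{-1/(2d)}$, the sum of all these linear terms is $o(n^{-1/2})$ in $L^2$.

**Step 4: the degenerate terms.** Split $S$ and $T$ according to the scores. Class $0$ contains the scores up to $m_j$, and class $k\ge1$ those in $(2^{k-1}m_j,2^km_j]$. There are $O(L)$ classes, so it is enough to treat one class of $S$ against one class of $T$. Let $k$ be the smaller of their two indices, and put $m:=2^km_j$. Since $S$ is trimmed, $m\le t_j$.

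Integrate $H_j^*$ against the centered measure of the class with the smaller index. This produces a centered random function $F(o)$, which is independent of the other class. By (9), one block contributes at most $Lm$ observations of the smaller class to the cube of $o$. If this cube is kept, the mean mass of that class in it is $O(1/N_j)$ when $k=0$. By (10), it is $\lesssim w/N_j$ when $k\ge1$. The blocks being independent,
$$
\sup_o\mathbb EF(o)^2\lesssim\begin{cases}N_jm_j/n&\text{if }k=0,\\ N_j\,m\,w/n&\text{if }k\ge1.\end{cases}
$$

Now regard $o\mapsto F(o)$ as a deterministic function with values in the Hilbert space of square-integrable random variables. Integrate it against the centered measure of the other class. By (6) and Lemma 8, the second moment of the result is $\lesssim n^{-1}\sup_o\mathbb EF(o)^2$. When $k\ge1$, the indicator of the other class is a difference of two indicators $\mathbb 1\{R_i>m'\}$ with $m'\ge m/2\ge m_j$. Lemma 8 then provides an extra factor $m^{1-a}$.

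The case $k\ge1$ occurs only if $t_j>m_j$, and then $m\le t_j\le2(e_j/r)^{1/a}$. Therefore
$$
\mathbb E\big\{(\bar S\otimes\bar T)H_j^*\big\}^2\lesssim\frac{N_jm_j}{n^2}+\frac{wN_j}{n^2}\Big(\frac{e_j}r\Big)^{2/a-1}. \tag{11}
$$
Since $N_j=e_j^{-d}$ and $d>2/a-1$, the last term is largest at $j=J$. By (4), it is then of order
$$
N_J^{-u/d}\,r^{1/2-1/a}=r^{u/2+1/2-1/a}=r^2 .
$$
The first term of (11) is $\lesssim N_J/n^2+w/n$. If $d\ge u$, then $w=1$ and $N_J\ge n$, so this is $\lesssim N_J/n^2\lesssim r^2$. If $d<u$, it is $\lesssim w/n$, which is polynomially smaller than $1/n$.

It remains to treat $U_{j_0}$, which is unbiased for $P^{\otimes2}H_{j_0}$. Its linear terms are empirical means of bounded functions, so their variances are $O(1/n)$. Two applications of (6), as above, bound the second moment of its degenerate term by $CN_{j_0}^2/n^2=O(1/n)$.

Altogether, conditionally on $\mathcal D_1$ and $\mathcal D_2$ and on the event (10),
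$$
\mathbb E\big\{\hat\Psi(\kappa,\varphi)-\Psi(\kappa,\varphi)\big\}^2\le C\|\varphi\|_s^2\big(n^{-1}+L^Cn^{-2\rho_0}\big). \tag{12}
$$

**Step 5: the regression coefficient.** Let
$$
\Gamma(\theta):=\int\boldsymbol\psi(z)\big\{\tau(z)-g(\boldsymbol\psi(z)^T\theta)\big\}f(z)^2\,dz .
$$
The error $\hat\Psi-\Psi$ is linear in $\varphi$. Hence (12) applies to every $\theta$-derivative of $\hat\Gamma-\Gamma$ of order at most $p'$, uniformly on $\Theta$. Integrating over $\Theta$ and using the Sobolev embedding gives
$$
\sup_\Theta|\hat\Gamma-\Gamma|=O_{\mathbb P}\big(n^{-1/2}+L^Cn^{-\rho_0}\big).
$$
We have $\Gamma(\theta^*)=0$. The assumptions on $g$, $\boldsymbol\psi$ and $f$ also give $(\theta^*-\theta)^T\Gamma(\theta)\ge c|\theta-\theta^*|^2$ on $\Theta$. Since $\hat\theta_n$ minimizes $|\hat\Gamma|$,
$$
c\,|\hat\theta_n-\theta^*|\le|\Gamma(\hat\theta_n)|\le2\sup_\Theta|\hat\Gamma-\Gamma| .
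$$
Finally, $\rho_0>1/2$ when $d<d_*$, and $\rho_0=\rho$ otherwise. $\Box$

## References

[1] A. Derumigny, J.-D. Fermanian, A classification point-of-view about conditional Kendall's tau, Comput. Statist. Data Anal. 135 (2019) 70–94. arXiv:1806.09048.

[2] I. Gijbels, N. Veraverbeke, M. Omelka, Conditional copulas, association measures and their applications, Comput. Statist. Data Anal. 55 (2011) 1919–1932.

[3] A. Derumigny, J.-D. Fermanian, On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior, Depend. Model. 7 (2019) 292–321.

[4] A. Derumigny, J.-D. Fermanian, About Kendall's regression, arXiv:1802.07613.

[5] G. Viennet, Inequalities for absolutely regular sequences: application to density estimation, Probab. Theory Related Fields 107 (1997) 467–492.

[6] K. Yoshihara, Limiting behavior of U-statistics for stationary, absolutely regular processes, Z. Wahrsch. Verw. Gebiete 35 (1976) 237–252.

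[7] H. Dehling, M. Wendler, Central limit theorem and the bootstrap for U-statistics of strongly mixing data, J. Multivariate Anal. 101 (2010) 126–137.

[8] D. Giraudo, Functional central limit theorems for U-statistics of beta-mixing data, arXiv:2605.30999.

[9] Y. Fan, Q. Li, Central limit theorem for degenerate U-statistics of absolutely regular processes with applications to model specification testing, J. Nonparametr. Stat. 10 (1999) 245–271.

[10] P. J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[11] B. Laurent, Efficient estimation of integral functionals of a density, Ann. Statist. 24 (1996) 659–681.

[12] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[13] Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020) 3589–3618.

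[14] P. M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[15] P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994) 63–82.

[16] J. Theiler, Spurious dimension from correlation algorithms applied to limited time-series data, Phys. Rev. A 34 (1986) 2427–2432.

[17] S. Baker, M. Todd, Pair correlation statistics for dynamical systems, arXiv:2606.17880.

[18] Y. Ritov, P. J. Bickel, Achieving information bounds in non and semiparametric models, Ann. Statist. 18 (1990) 925–938.

[19] R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[20] H. C. P. Berbee, Random Walks with Stationary Increments and Renewal Theory, Mathematical Centre Tracts 112, Amsterdam, 1979.

[21] A. D. Barbour, P. Hall, On the rate of Poisson convergence, Math. Proc. Cambridge Philos. Soc. 95 (1984) 473–480.
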